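# Error Probability Bounds for Binary Relay Trees with Crummy Relays: The Cost of Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a relay that hears only one of its two children forward what it hears? We study this question in a balanced binary relay tree with $N$ identical, conditionally independent, noisy binary sensors. Every node fails independently with a fixed probability $p\in(0,1/2)$, and every working relay that hears something sends one bit. Let $P_N$ be the total error probability given the failure pattern, and let $n$ be the number of sensors still connected to the fusion center. We prove the following for typical patterns with $n>0$. If the relays know the pattern, the best rules give $\log P_N^{-1}=\Theta(\sqrt n)$. If each relay knows only what it hears, and always sends one of the bits it receives, then $\log P_N^{-1}\le n^{1/2-\eta}$ for some $\eta(p)>0$, however the rules are chosen. If these relays may instead discard a lone message at $O(\log\log N)$ levels, they achieve $\sqrt n/(\log n)^{O(1)}$. For monotone rules that do not know the pattern, some power of $\log n$ must be lost.

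## 1. Introduction

In *decentralized detection* [1], sensors compress their observations into short messages, and a network carries these to a fusion center that chooses between two hypotheses.

The attainable error probability depends on the network. It decays exponentially in the number of sensors in the parallel architecture [2], and sub-exponentially in the tandem [3]. Trees of bounded height with failing nodes were analyzed by branching processes in [4].

For the balanced binary relay tree with one-bit messages, Gubner, Chong and Scharf [5] proved that the error probability tends to zero. Its logarithm has order $\sqrt N$ [6], and no choice of rules improves this order [7].

Zhang, Pezeshki, Moran, Howard and Chong [8] found that the order $\sqrt N$ survives when the sensors are *crummy*, that is, silent with some probability. Their sequel [9] lets relays and links fail too, with probability $p_j$ at level $j$. It shows that their rule keeps the order $\sqrt N$ exactly when $\log p_j^{-1}=\Omega(2^{j/2})$. Optimal rules under such failures are left open in [10]. Both [8] and [9] average the error probability over the failures, and both take for granted that a relay hearing a single message forwards it.

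In this paper, we ask whether forwarding is right when relays are as crummy as sensors. The averaged error probability then decays at best polynomially, because of rare failure patterns. A deployed network has just one pattern, so we study the error probability given a typical pattern.

Call the relays *informed* if they know the pattern, and *blind* if they know only what they hear. Call them *faithful* if they always send one of the bits they receive. The rules of [8, 9] are blind and faithful. For a fixed failure probability $p\in(0,1/2)$ and $n$ connected sensors, the best typical value of $\log P_N^{-1}$ is as follows.

| Relays | Best $\log P_N^{-1}$ |
|---|---|
| Informed, whether faithful or not | $\Theta(\sqrt n)$ |
| Blind and monotone | $\sqrt n/(\log n)^{\Theta(1)}$ |
| Blind and faithful | at most $n^{1/2-\eta}$, with $\eta(p)>0$ |

Neither blindness nor faithfulness alone changes the exponent $1/2$, but together they do. A bit forwarded along a chain of isolated relays looks the same as a bit that summarizes a large subtree. Occasionally replacing a lone bit by a constant screens out such weak messages. All our converse bounds allow a different rule at every relay.

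We borrow several tools. Length, width and the bound on their product are due to Moore and Shannon [11], and [7] uses a similar product of error exponents. Amplification by composition comes from [11, 12], and an AND of large ORs is the tribes construction [13]. Our informed rule cuts a rectangle across its longer side, as in geometric partitioning (see [14]). We also use the weighted second moment method for percolation on trees [15]. Related min-plus recursions, with random rather than designed gates, are studied in [16].

## 2. Problem Formulation

The tree has height $k$. Its $N=2^k$ leaves, at level $0$, are sensors, and its root is the fusion center. Logarithms are binary. Given either of two equally likely hypotheses $H_0,H_1$, the sensor bits are independent. Their Type I and Type II error probabilities $\alpha_0,\beta_0$ are fixed and positive, with $\alpha_0+\beta_0<1$.

Each node fails with probability $p\in(0,1/2)$, independently of everything else. The set $\omega$ of failed nodes is the *pattern*. A node is *active* if it has not failed and is either a sensor or the parent of an active node. Active nodes send one bit, and all other nodes are silent. In particular, a relay cannot choose silence as a third symbol. We treat the root as a relay whose bit is the decision.

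Put
$$\mu=2(1-p),\qquad s=\frac{1-2p}{1-p},\qquad \kappa=(1-p)\min(p,s)<\tfrac14 .$$
The silence probability at level $j$ satisfies $q_0=p$ and $q_{j+1}=p+(1-p)q_j^2$, so it increases to $1-s$. Hence
$$(1-p)q_j\ge\kappa,\qquad (1-p)(1-q_j)\ge\kappa. \tag{1}$$
For $p\ge1/2$, the root would be silent with probability tending to one.

A *strategy* gives each relay a deterministic rule, which may depend on $N,p,\alpha_0,\beta_0$ and on the relay's position.

- In a *blind* strategy, the rule sees which children are active and what they send. In an *informed* strategy, it also sees $\omega$.
- A strategy is *monotone* if, for each pattern, every relay's bit is nondecreasing in the bits it receives. Each relay then sends an AND, an OR, a copy of one input, or a constant.
- A strategy is *faithful* if every relay always sends one of the bits it receives. Equivalently, it is monotone and uses no constants.

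A *plain AND* sends the AND of two bits and forwards a lone bit. A *strict AND* sends the AND of two bits and replaces a lone bit by $0$. A *plain OR* and a *strict OR* are defined likewise, the latter replacing a lone bit by $1$.

Let $P_N=P_N(\omega)$ be the sum of the root's two error probabilities given $\omega$, with $P_N=1$ if the root is silent. A statement holds *typically* if its probability, given that the root is active, tends to one as $N\to\infty$.

A descendant $w$ of $v$ is *linked* to $v$ if no node on the path from $w$ to $v$, other than possibly $w$, has failed. Let $n$ be the number of working sensors linked to the root, so that $\mathbb En=(1-p)\mu^k$.

With probability at least $(1-p)(2p(1-p))^k$ we have $n=1$, and then $P_N\ge\alpha_0+\beta_0$. This is why the averaged error probability decays at best polynomially. Typical patterns are much richer.

*Proposition 1*: For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $p$, with the following property. Fix $\rho>0$. To each node $w$ lying $\ell$ levels below $v$, attach a variable $\xi_w\in[0,1]$ that has mean at least $\rho$ and is determined by the failures in the subtree of $w$. If $\ell\ge\ell_0(\varepsilon,\rho,p)$, then
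$$\mathbb P\Big(\sum_{w\text{ linked to }v}\xi_w\ge c_\varepsilon\rho\mu^\ell\Big)\ge s-\varepsilon .$$

*Proof.* The numbers $Z_\ell$ of linked nodes form a Galton–Watson process with bounded offspring, mean $\mu$ and survival probability $s$. By the Kesten–Stigum theorem [17], $Z_\ell/\mu^\ell$ converges almost surely to a variable $W$ with $\mathbb P(W>0)=s$. Choose $c_\varepsilon$ with $\mathbb P(W>2c_\varepsilon)>s-\varepsilon/2$. Given the linked set, Chebyshev's inequality shows that the sum is below $\rho Z_\ell/2$ with probability at most $1/(\rho^2Z_\ell)$. ∎

The root is active with probability tending to $s$. Proposition 1 and Markov's inequality therefore show that typically
$$\mu^k/\log k\le n\le\mu^k\log k. \tag{2}$$

## 3. The Evolution of Length and Width

Fix a monotone strategy. Give each sensor $i$ two weights $U_i,V_i$, uniform on $[0,1]$ and independent of each other and of everything else.

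Given $\omega$, an active node $v$ sends a monotone function of the sensor bits. Its *length* $A_v$ is the least $U$-weight of a set of sensors that forces the value $1$ when all of them report $1$. Its *width* $B_v$ is the least $V$-weight of a set that forces $0$ when all of them report $0$. The constants $1$ and $0$ have $(A,B)=(0,\infty)$ and $(\infty,0)$, and we use $0\cdot\infty=0$.

Subscripts $1,2$ denote the children of $v$. When two bits are fused,
$$(A_v,B_v)=\begin{cases}(A_1+A_2,\ \min(B_1,B_2))&\text{for AND},\\ (\min(A_1,A_2),\ B_1+B_2)&\text{for OR}.\end{cases} \tag{3}$$
Put $S_v=A_vB_v$ for active nodes and $S_v=0$ for silent ones. By (3), $S_v\le S_1+S_2$ under every monotone rule, so $S_{\rm root}\le n$.

*Proposition 2*: There is $C_0=C_0(\alpha_0,\beta_0)$ such that every monotone strategy satisfies
$$0\le\log P_N^{-1}\le C_0\sqrt{\mathbb E[S_{\rm root}\mid\omega]} .$$

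*Proof.* Monotonicity and $\alpha_0<1-\beta_0$ give $P_N\le1$. If the root is silent or constant, then $P_N=1$. Otherwise fix $\omega$, and let $A,B$ be the root's length and width.

Define $\tau$ by $1-(1-\tau)^2=\alpha_0$. Under $H_0$, generate bit $i$ as the OR of $\mathbf 1\{U_i\le\tau\}$ and an independent Bernoulli$(\tau)$ bit. The set attaining $A$ has at most $A/\tau$ sensors with $U_i>\tau$. The Type I error probability is thus at least $\mathbb E\tau^{A/\tau}\ge\tau^{\mathbb EA/\tau}$.

The same argument applies to Type II errors and $B$. Hence $\log P_N^{-1}\le C_0\min(\mathbb EA,\mathbb EB)$. The claim follows because $A$ and $B$ are independent given $\omega$. ∎

For the rest of this section, the strategy is monotone and blind. Then
$$\mathbb ES_v\le(1-p)(\mathbb ES_1+\mathbb ES_2), \tag{4}$$
so $\mathbb ES_v\le\mu^j$ at level $j$.

An AND of many inputs has the width of its narrowest input. We therefore track what remains of $\mathbb ES_v$ when the width is truncated at a low quantile. For $b\in[0,\infty]$ and $x\ge0$, define
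$$F_v(b)=\mathbb P(v\text{ active},\,B_v<b),\qquad Q_v(x)=\sup\{b:F_v(b)\le x\},$$
$$T_v(x)=\mathbb E\big[A_v\min(B_v,Q_v(x));\ v\text{ active}\big].$$
The function $T_v$ is nondecreasing and at most $\mathbb ES_v$. By left continuity, $F_v(b)\le x$ if and only if $b\le Q_v(x)$. Since $v$ is active with probability at least $s$, we also have
$$\mathbb P(v\text{ active},\,B_v\le Q_v(x))\ge x\qquad(x\le s). \tag{5}$$

Define $T_v^*$ by exchanging length and width. Propositions 3 and 4 also hold for $T^*$, with AND and OR exchanged.

*Proposition 3*: Suppose that the relay $v$ is not a plain AND, and that $\mathbb ES_1,\mathbb ES_2\le M$. For $0\le x\le\kappa$ and $y=\sqrt{x/\kappa}$,
$$T_v(x)\le(\mu-\kappa)\max_iT_i(y)+2yM .$$
If $v$ is faithful, the same holds with $y=x/\kappa$.

*Proof.* Put $b=Q_v(x)$ and $b_i=Q_i(y)$. Let $X=A_v\min(B_v,b)$ and $X_i=A_i\min(B_i,b_i)$, each taken to be zero at a silent node. Both choices of $y$ satisfy $y\ge x/\kappa$.

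An active $v$ is in one of three situations: it hears child 1, child 2, or both. We bound $X$ in each situation according to the operation used there.

*Constant.* Here $X=0$.

*Copy of child $i$.* By (1), $x\ge F_v(b)\ge\kappa F_i(b)$. Hence $b\le b_i$ and $X\le X_i$.

*AND.* The same inequality gives $b\le b_i$ for both children, so $X\le X_1+X_2$.

*OR.* Put $\theta=1/2$ if $v$ is a plain OR, and $\theta=1$ otherwise. We claim that $b\le\theta(b_1+b_2)$. A plain OR copies lone messages, so it has $b\le\min(b_1,b_2)$. Any other OR is unfaithful, so $y^2=x/\kappa$. If $b>b_1+b_2$, choose $b_i'>b_i$ with $b_1'+b_2'\le b$. Then
$$F_v(b)\ge(1-p)F_1(b_1')F_2(b_2')>(1-p)y^2\ge x,$$
a contradiction.

It follows that, when both children are active,
$$X\le\theta(X_1+X_2)+S_2\mathbf 1\{B_1<b_1\}+S_1\mathbf 1\{B_2<b_2\}. \tag{6}$$
Indeed, if neither indicator is one, use $X\le\min(A_1,A_2)b$. If both are one, use $X\le S_1+S_2$. If only the first is one, then $X\le S_1+S_2=X_1+S_2$, and for a plain OR also $X\le A_2b_2\le S_2$. The remaining case is symmetric.

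Now take expectations. By independence, the last two terms of (6) contribute at most $2yM$. If $X_i$ had coefficient one in both situations where child $i$ is heard, the coefficients of $T_1(y)$ and $T_2(y)$ would total $\mu$. But $v$ either ignores an active child in some situation or is a plain OR. By (1), each possibility lowers the total by at least $\kappa$. ∎

Next we show that a width guaranteed with high probability is expensive. Given $\gamma,x_0\in(0,1)$, put
$$\phi_1(x)=\Big(\frac{\log x_0}{\log x}\Big)^\gamma,\qquad \phi_2(x)=\Big(\frac{x}{x_0}\Big)^\gamma\qquad(0<x\le x_0).$$
Both functions are set to $0$ at $0$ and to $1$ above $x_0$.

*Proposition 4*: There are $\gamma,x_0\in(0,1)$ and $\nu_0\in(1,\mu)$, depending only on $p$, such that the following hold for every node $v$ at level $j$ and all $x\ge0$.

(a) $T_v(x)\le\mu^j\phi_1(x)$.

(b) Let the strategy be faithful, and let $\nu\ge\nu_0$ and $D\ge1$. If $\mathbb ES_u\le D\nu^i$ for every node $u$ at every level $i\le j$, then $T_v(x)\le D\nu^j\phi_2(x)$.

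*Proof.* Choose $\gamma$ with $(\mu-\kappa)\kappa^{-\gamma}\le\mu-\kappa/2$. Choose $x_0\le\min(\kappa^2/8,\sqrt\mu-1)$ so small that $2x^{1/4}\log(1/x)\le\kappa/4$ on $(0,x_0]$. Put $\nu_0=\max(\mu-\kappa/4,\ \mu^{1-\gamma/2})$. Both $\phi_1$ and $\phi_2$ are nondecreasing and concave, the former because $x_0<e^{-2}$.

We prove both parts by induction on $j$. Write $\phi$ for the relevant function, and take $D=1$, $\nu=\mu$ in (a). For $x\ge x_0$, the claim follows from $T_v\le\mathbb ES_v$. So let $x<x_0$ and $b=Q_v(x)$.

At a sensor, $T_v(x)\le(1-p)\min(b,1)=F_v(b)\le x\le\phi(x)$.

At a plain AND, put $x_i=F_i(b)$ and $\bar x=(x_1+x_2)/2$. Then
$$x\ge F_v(b)=(1-p)(x_1+x_2-x_1x_2)\ge\mu\bar x(1-\bar x/2).$$
The last expression is strictly increasing on $[0,1]$, and is at least $x$ at $\bar x=x/\sqrt\mu$. Hence $\bar x\le x/\sqrt\mu$. By (3), induction and concavity,
$$T_v(x)\le(1-p)\big(T_1(x_1)+T_2(x_2)\big)\le D\nu^{j-1}\mu\,\phi(x/\sqrt\mu)\le D\nu^j\phi(x).$$

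At any other relay, apply Proposition 3. In (a), we have $y=\sqrt{x/\kappa}\le x^{1/4}$ and $\phi(x)\ge1/\log(1/x)$. In (b), we have $y=x/\kappa$ and $\phi(x)\ge x/x_0$. Since $\kappa<1/4$, both cases give
$$\phi(y)\le\kappa^{-\gamma}\phi(x),\qquad 2y\le\tfrac\kappa4\phi(x).$$
Therefore $T_v(x)\le D\nu^{j-1}(\mu-\kappa/4)\phi(x)\le D\nu^j\phi(x)$. ∎

We now turn these bounds into a loss in $\mathbb ES_v$ itself.

*Proposition 5*: There is $\delta=\delta(p)\in(0,1)$ with the following property. Let $\ell\ge1$, and suppose that every node $w$ lying $\ell$ levels below $v$ satisfies
$$\mathbb ES_w\le M,\qquad T_w(\mu^{-\ell})\le M/2,\qquad T_w^*(\mu^{-\ell})\le M/2 .$$
Then $\mathbb ES_v\le(1-\delta)\mu^\ell M$.

*Proof.* By (4), a node at depth $d\le\ell$ below $v$ has $\mathbb ES\le\mu^{\ell-d}M$. If $v$ is neither a plain AND nor a plain OR, it ignores an active child in some situation. Then (1) gives $\mathbb ES_v\le(\mu-\kappa)\mu^{\ell-1}M$. By symmetry, it remains to treat a plain AND.

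Follow each path down from $v$ until it first reaches depth $\ell$ or a node that is not a plain AND. Let $\mathcal W$ be the set of stopping nodes, and $d_w\ge1$ their depths. Give $w$ the mass $2^{-d_w}$, so that the masses sum to one. Let $I_w$ indicate that $w$ is linked to $v$, so that $\mathbb EI_w=(\mu/2)^{d_w}$. The node $v$ sends the AND of the linked active members of $\mathcal W$. Thus
$$S_v=\sum_{w\in\mathcal W\text{ linked and active}}A_wB_v, \tag{7}$$
where $B_v$ is the least of their widths.

Put $x_*=\kappa^3/16$, $x_w=x_*\mu^{-d_w}$ and $b_w=Q_w(x_w)$. Then
$$T_w(x_w)\le(1-\kappa/4)\mu^{\ell-d_w}M. \tag{8}$$
For $d_w=\ell$ this follows from the hypothesis. For $d_w<\ell$ it follows from Proposition 3 with $x=x_*$ and $y=\kappa/4$.

Order $\mathcal W$ by increasing $b_w$. Let $\mathcal W_1$ be the shortest initial segment of mass at least $1/4$. No single mass exceeds $1/2$, so the remainder $\mathcal W_2$ also has mass at least $1/4$.

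For $u\in\mathcal W_1$, let $J_u$ indicate that $u$ is active and $B_u\le b_u$. By (5), $\mathbb EJ_u\ge x_u$. Consider
$$R=\sum_{u\in\mathcal W_1}\frac{I_uJ_u}{\mu^{d_u}\,\mathbb EJ_u},\qquad\text{for which}\quad\mathbb ER\ge\tfrac14 .$$
The diagonal terms of $\mathbb ER^2$ total at most $1/x_*$. A pair $u\ne u'$ whose last common ancestor has depth $d$ contributes $2^{-d_u-d_{u'}}(1-p)^{-d-1}$. The ordered pairs with a given $d$ have total product mass at most $2^{-d-1}$. Hence $\mathbb ER^2\le1/x_*+1/(\mu-1)$. By the Cauchy–Schwarz inequality,
$$\mathbb P(R>0)\ge g:=\frac1{16}\Big(\frac1{x_*}+\frac1{\mu-1}\Big)^{-1}.$$

Fix $w\in\mathcal W_2$. If $R>0$, then $B_v\le b_w$. The pair $(I_w,R)$ is independent of the subtree of $w$. Moreover $\mathbb P(R>0\mid I_w=1)\ge g$, because repairing the path above $w$ cannot decrease $R$. By (8), the term of $w$ in (7) has mean at most $2^{-d_w}\mu^\ell M(1-g\kappa/4)$.

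Each term with $w\in\mathcal W_1$ has mean at most $2^{-d_w}\mu^\ell M$. Summing proves the claim with $\delta=g\kappa/16$. ∎

## 4. Error Probability Bounds

We begin with the limits on blind relays.

**Theorem 1.** There are $\gamma>0$ and $\nu\in(1,\mu)$, depending only on $p$, and $C=C(p,\alpha_0,\beta_0)$, such that for all $k\ge1$:

(a) every monotone blind strategy satisfies $\mathbb E\log P_N^{-1}\le C\mu^{k/2}k^{-\gamma/4}$;

(b) every faithful blind strategy satisfies $\mathbb E\log P_N^{-1}\le C\nu^{k/2}$.

*Proof.* By Proposition 2 and Jensen's inequality, $\mathbb E\log P_N^{-1}\le C_0\sqrt{\mathbb ES_{\rm root}}$.

(a) Let $m_j$ be the maximum of $\mu^{-j}\mathbb ES_w$ over level $j$. By (4), this sequence is nonincreasing, and $m_0\le1$. Put $\ell=\lfloor\sqrt k\rfloor$. If $m_k\ge2\phi_1(\mu^{-\ell})$, then Propositions 4(a) and 5, with $M=\mu^jm_j$, give $m_{j+\ell}\le(1-\delta)m_j$ whenever $j+\ell\le k$. So in every case
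$$m_k\le\max\{2\phi_1(\mu^{-\ell}),\ (1-\delta)^\ell\}=O(k^{-\gamma/2}).$$

(b) Fix $\ell\ge1$ with $\phi_2(\mu^{-\ell})\le1/2$. Put
$$\nu=\max\{\nu_0,\ \mu(1-\delta)^{1/\ell}\},\qquad D=(\mu/\nu)^\ell .$$
We claim that $\mathbb ES_w\le D\nu^j$ at every level $j$. This holds for $j\le\ell$ by (4). If it holds through level $j$, then Proposition 4(b) lets us apply Proposition 5 with $M=D\nu^j$. At level $j+\ell$ we obtain the bound $(1-\delta)\mu^\ell D\nu^j\le D\nu^{j+\ell}$. The claim follows by induction. ∎

We next construct a blind strategy that beats every faithful one. Let $Y_v$ indicate that $v$ is active and sends $1$. A working plain OR has $Y_v=Y_1\vee Y_2$, and a working strict AND has $Y_v=Y_1\wedge Y_2$. For independent inputs of mean $x$, the output means, allowing for the relay's own failure, are
$$f_\vee(x)=\mu x(1-x/2),\qquad f_\wedge(x)=(1-p)x^2 .$$
Both maps are increasing on $[0,1]$.

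Let $Y_v'$ indicate that $v$ is active and sends $0$. It obeys the same two recursions at a plain AND and a strict OR, respectively.

*Proposition 6*: Fix $0\le x<x'\le1$. For every $t\ge2$, some composition $\Gamma$ of $O(\log t)$ maps $f_\vee,f_\wedge$ satisfies $\Gamma(x)\le2^{-t}$ and $\Gamma(x')\ge s/2$.

*Proof.* We have $f_\vee(z)\le\mu z$ and $f_\vee(s)=s$. For $0<z\le s$,
$$\frac1{f_\vee(z)}=\frac1{\mu z}+\frac1{\mu(2-z)}\le\frac1{\mu z}+\frac12 .$$
Iterating gives $1/f_\vee^m(z)\le1/(\mu^mz)+1/s$. For $z\ge s$, all iterates are at least $s$. Hence $f_\vee^m(z)\ge s/2$ whenever $\mu^mz\ge1$.

Fix $m$ with $\mu^mf_\wedge(s/2)\ge1$. The block $f_\vee^m\circ f_\wedge$ preserves the property $z\ge s/2$, and it replaces $\mu^mz$ by at most its square. So it suffices to bring $(x,x')$, in a fixed number of steps, to a pair $(z,z')$ with $\mu^mz\le1/2$ and $z'\ge s/2$. Then $\lceil\log t\rceil$ blocks finish the construction.

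Each application of $f_\wedge$ squares the ratio $z/z'$. Apply it until this ratio is at most $\mu^{-m-1}/2$. Then apply $f_\vee^i$, where $i\ge0$ is least with $\mu^iz'\ge1$. This gives the required pair. ∎

**Theorem 2.** There are $C=C(p,\alpha_0,\beta_0)$ and monotone blind strategies for which typically
$$\log P_N^{-1}\ge\mu^{k/2}k^{-C}.$$
These strategies use one rule per level, and only $O(\log k)$ levels are unfaithful.

*Proof.* For large $k$, divide the levels into four stages, from the bottom up.

1. Plain ORs and strict ANDs realize Proposition 6 for the variables $Y$, with $x=(1-p)\alpha_0$, $x'=(1-p)(1-\beta_0)$ and $t=2k$.
2. The next $\ell_1$ levels are plain ORs.
3. Plain ANDs and strict ORs realize Proposition 6 for the variables $Y'$, with $x=2s/3$, $x'=3s/4$ and $t=2k$.
4. The last $\ell_2$ levels are plain ANDs.

Thus silence is read as $0$ in the first two stages, and as $1$ in the last two. Take $|\ell_1-\ell_2|\le1$, so that $\ell_i=k/2-O(\log k)$. Write $\mathbb P_0,\mathbb P_1$ for probabilities under the two hypotheses.

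*Stage 1.* A node $w$ at the top of this stage has $\mathbb P_0(Y_w=1)\le2^{-2k}$. The variable $\xi_w=\mathbb P_1(Y_w=1\mid\omega)$ has mean at least $s/2$.

*Stage 2.* A node $u$ at the top of this stage has $\mathbb P_0(Y_u=1)\le2^{-k}$, by the union bound. So for large $k$,
$$\mathbb P_0(Y_u'=1)\ge3s/4. \tag{9}$$
If $u$ is active, its Type II error probability given $\omega$ is $\prod(1-\xi_w)\le2^{-\sum\xi_w}$, where $w$ ranges over the linked nodes at the top of Stage 1.

Apply Proposition 1 with $\varepsilon=\rho=s/2$. With probability at least $s/2$, the node $u$ is active and this error probability is at most $\beta_*=2^{-c'\mu^{\ell_1}}$, where $c'=c_{s/2}\,s/2$. Call $u$ *bad* if it is active and this error probability exceeds $\beta_*$. The probability that $u$ is active tends to $s$, so for large $k$,
$$\mathbb P(u\text{ is bad})\le2s/3. \tag{10}$$

*Stage 3.* For a node $z$ at the top of this stage, $Y_z'=\Psi_z((Y_u')_u)$. Here $\Psi_z$ is a monotone function determined by the failures within Stage 3. By (9) and Proposition 6, the variable $\xi_z'=\mathbb P_0(Y_z'=1\mid\omega)$ has mean at least $s/2$.

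Now evaluate $\Psi_z$ on the indicators of the bad nodes $u$. These are independent, identically distributed, and independent of $\Psi_z$. By (10) and Proposition 6, the value is $1$ with probability at most $2^{-2k}$. So with probability at least $1-2^{-k}$, the value is $0$ for every $z$. For such a pattern, monotonicity shows that $Y_z'=1$ requires $Y_u'=1$ at some node $u$ that is not bad.

*Stage 4.* For those patterns, an active root has Type II error probability at most $N\beta_*$. Its Type I error probability is $\prod(1-\xi_z')$, taken over the linked nodes $z$. By Proposition 1, for each $\varepsilon>0$ and large $k$, with probability at least $s-\varepsilon-2^{-k}$ the root is active and
$$P_N\le N2^{-c'\mu^{\ell_1}}+2^{-c_\varepsilon s\mu^{\ell_2}/2}.$$
Since $\mu^{\ell_i}\ge\mu^{k/2}k^{-O(1)}$, one more power of $k$ absorbs the constants. As $\varepsilon$ was arbitrary, the theorem follows. ∎

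Finally we turn to informed relays. Fix the pattern. An active node *attains* $(a,b)$ if some faithful rules in its subtree give Type I and Type II error probabilities at most $2^{-a}$ and $2^{-b}$. It has *area* $r\ge0$ if it attains every $(a,b)\in[0,r^{3/4}]^2$ with $ab\le r$. It then has every smaller area too.

*Proposition 7*: If a working relay has active children with areas $r_1,r_2$, and $r=r_1+r_2$, then it has area $\max(0,\,r-3r^{3/4})$.

*Proof.* If one of the areas is at most $3r^{3/4}$, copy the other child. Otherwise $r>1$. Take a target $(a,b)$ with $ab\le r-3r^{3/4}$ and $b\le a\le r^{3/4}$. Child $i$ attains $(ar_i/r,\ b+1)$, because
$$\frac{ar_i}{r}(b+1)\le r_i,\qquad\frac{ar_i}{r}\le r_i^{3/4},\qquad b+1\le2\sqrt r\le(3r^{3/4})^{3/4}\le r_i^{3/4}.$$
The AND of the two children attains $(a,b)$. For $a<b$, use OR symmetrically. ∎

**Theorem 3.** (a) Every informed strategy satisfies $\log P_N^{-1}\le C_0\sqrt n$ for every pattern.

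(b) For each $\varepsilon>0$ there is $c=c(\varepsilon,p,\alpha_0,\beta_0)>0$ with the following property. For all large $k$, some faithful informed strategy has $\log P_N^{-1}\ge c\mu^{k/2}$ with probability at least $1-\varepsilon$, given that the root is active.

*Proof.* (a) Fix the pattern. We make the rules monotone from the bottom up, by the standard argument of [7, Lemma 3.4].

With the other rules fixed, $P_N$ is affine in the probabilities that $v$ sends $1$ under $H_0$ and under $H_1$. It is therefore minimized by a likelihood-ratio test at $v$, possibly constant, or by the complement of one. A complement can be absorbed into the parent's rule, and none is needed at the root. The children already send monotone functions, so the test is monotone once constant children are ignored. Now apply Proposition 2 and $S_{\rm root}\le n$.

(b) Let $\Lambda\ge1$ be a constant, chosen below. Without failures, suitable AND and OR rules drive both error probabilities to zero [5, 6]. So there is $h$ such that a failure-free tree of height $h$ has area $\Lambda$. Call a node at level $h$ a *seed* if its subtree has no failures. This has probability $\rho=(1-p)^{2^{h+1}-1}$.

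Let $K_v$ be the number of seeds linked to $v$, a seed counting as linked to itself. Call a working relay above level $h$ a *fork* if $K_1,K_2\ge1$. Use Proposition 7 at forks. Elsewhere, copy the child that has linked seeds, if there is one. The area assigned to $v$ in this way is at most $\Lambda K_v$. So the area assigned to the root is at least
$$\Lambda K_{\rm root}-3\Lambda^{3/4}\Sigma,\qquad\Sigma=\sum_vK_v^{3/4}, \tag{11}$$
where the sum is over the forks linked to the root, including the root if it is a fork.

At level $h+i+1$, the counts $K_1,K_2$ are independent with mean $t_i=\rho\mu^i$. At a fork, $K_v\le2K_1K_2$. Together with Jensen's inequality, this gives
$$\mathbb E[K_v^{3/4};\ v\text{ is a fork}]\le2\min(t_i^2,t_i^{3/4}).$$
The expected number of linked nodes at that level is $\mu^{k-h-i-1}$. Summing two geometric series, we obtain
$$\mathbb E\Sigma\le2\rho\mu^{k-h}\sum_{i\ge0}\min(t_i,t_i^{-1/4})\le C_1\rho\mu^{k-h},$$
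where $C_1$ depends only on $p$.

By Proposition 1 and Markov's inequality, for large $k$, with probability at least $s-2\varepsilon$ we have both
$$K_{\rm root}\ge c_\varepsilon\rho\mu^{k-h},\qquad\Sigma\le C_1\rho\mu^{k-h}/\varepsilon .$$
Neither $c_\varepsilon$ nor $C_1$ depends on $\Lambda$, so we may take $\Lambda^{1/4}\ge6C_1/(\varepsilon c_\varepsilon)$. By (11), the root then has area $r=\Lambda c_\varepsilon\rho\mu^{k-h}/2$. For large $k$ it attains $(\sqrt r,\sqrt r)$, so $\log P_N^{-1}\ge\sqrt r-1$. Rescaling $\varepsilon$ completes the proof. ∎

## 5. Asymptotic Rates

### 5.1 Decay in the number of connected sensors

*Proposition 8*: Fix $p\in(0,1/2)$ and $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$. There are positive constants $c,C,\eta$, with $c$ and $\eta$ depending only on $p$, such that the following hold.

(a) For the best informed strategy, and for the best faithful informed strategy, $(\log P_N^{-1})/\sqrt n$ is bounded away from $0$ and $\infty$ in probability as $N\to\infty$, given that the root is active.

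(b) Some sequence of monotone blind strategies typically has $\log P_N^{-1}\ge\sqrt n/(\log n)^C$. Every such sequence typically has $\log P_N^{-1}\le\sqrt n/(\log n)^c$.

(c) Every sequence of faithful blind strategies typically has $\log P_N^{-1}\le n^{1/2-\eta}$.

*Proof.* Part (a) follows from Theorem 3 and Markov's inequality for $n$. The lower bound in (b) follows from Theorem 2 and (2). For the remaining bounds, apply Markov's inequality in Theorem 1 and use (2). Any $c<\gamma/4$ and any $\eta<\frac12(1-\log\nu/\log\mu)$ will do. ∎

### 5.2 Decay in the number of deployed sensors

Since $\mu^k=N^{1+\log(1-p)}$, the best typical performance is
$$\log P_N^{-1}=N^{\frac12(1+\log(1-p))+o(1)} .$$
This exponent is the same for blind and informed strategies, and it requires no monotonicity assumption. It is positive for every $p<1/2$, and it tends to the failure-free value $1/2$ as $p\to0$. For every $p\in(0,1/2)$, faithful blind strategies, including those of [8, 9], have a strictly smaller exponent.

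## 6. Conclusion

We have determined the optimal decay exponent of a typical one-bit binary relay tree whose nodes all fail independently with probability $p\in(0,1/2)$. The square-root law holds in the number of connected sensors. Relays that do not know the failure pattern can reach it up to a power of a logarithm. To do so, some of them must at times send a bit that none of their children sent.

The constants $c$ and $\eta$ given by our proofs are small. We have not determined the exact exponent for faithful blind strategies, or the exact power of the logarithm for monotone blind ones. Whether non-monotone blind rules can avoid the logarithmic loss is also open.
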